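\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3.2mu\sqcup}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Coarsely analogy-preserving functions on words]{The structure of coarsely analogy-preserving functions on words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
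Analogical inference predicts a value of a function by solving a proportion between three known values. The functions for which it is sound have been described in Boolean, nominal and numerical settings. We treat words over finite alphabets, with the factorial model of analogy used in morphology and machine translation.

We call a function on words coarsely analogy-preserving if, for every $k$, it sends each proportion of degree at most $k$ whose output equation is solvable to within bounded edit distance of a proportion of bounded degree. We prove that these functions are exactly the finite concatenations of quasimorphisms and quasi-antimorphisms, that is, of maps that respect or reverse concatenation up to a bounded number of edits. No computability or finite-state assumption is made. The description fails if the output degree may grow with the length of the words, however slowly.
\end{abstract}

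\maketitle

\section{Introduction and motivation}

An analogical proportion $x:y::z:t$ states that $x$ differs from $y$ in the way that $z$ differs from $t$. The \emph{analogical inference principle} (AIP) predicts the unknown value $f(t)$ of a function by solving the equation $f(x):f(y)::f(z):{?}$. Its classical home is language, where $\mathit{look}:\mathit{looked}::\mathit{walk}:\mathit{walked}$ is a proportion between words. It has been turned into learning algorithms for morphology and translation \cite{Lepage98,LD,SY}, in which both inputs and outputs are strings.

The basic theoretical question about the AIP is which functions it is sound for. In the minimal Boolean model they are the affine functions \cite{CHPR}, and this result was partly extended to nominal attributes in \cite{CLMPR}. Couceiro and Lehtonen \cite{CL} posed the question for arbitrary domains and models of analogy. They described the resulting classes by closure conditions, and computed them for all pairs among five Boolean models. More recently, Cunha, Lepage, Couceiro and Bouraoui \cite{CLCB} determined the continuous functions that preserve numerical analogies defined by generalized means. The \emph{factorial} model of Stroppa and Yvon \cite{SY} for words is among the models discussed in \cite{CL}, but we know of no earlier description of the functions compatible with it.

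Two features of this model shape the question. First, a proportion has a \emph{degree}, the number of factors needed to exhibit it, and proportions of large degree are very permissive. We therefore ask that the output degree be bounded in terms of the input degree. Second, words change slightly where they are joined, as in $\mathit{stop}$, $\mathit{stopped}$. We therefore tolerate a bounded number of edits. We call the resulting functions \emph{coarsely analogy-preserving}.

Our main result, Theorem~\ref{thm:main}, determines these functions over all finite alphabets. They are exactly the functions
\[
f(w)=h_1(w)h_2(w)\cdots h_m(w)
\]
in which each $h_j$ satisfies one of the laws $h_j(uv)=h_j(u)h_j(v)$ and $h_j(uv)=h_j(v)h_j(u)$ up to a bounded number of edits. In this sense, soundness of analogical inference on words is the same as compositionality on finitely many tracks. Corollary~\ref{cor:arity} covers several arguments. Proposition~\ref{prop:sharp} shows that the bound on the degree cannot be relaxed, and that true morphisms do not suffice even when no edits are tolerated.

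The difficulty is that an equation between words has many solutions. For instance, both $ab$ and $ba$ solve $a:a::ab:{?}$. The hypothesis supplies some alignment of the outputs for each input proportion, with no consistency between different proportions. The tracks must be recovered from these unrelated alignments, without letting the errors accumulate.

Related rigidity results are the description of congruence-preserving functions on free monoids \cite{CGG} and the theorem of Fujiwara and Kapovich on quasihomomorphisms into discrete groups \cite{FK}. The latter concerns proper metrics, for which the errors occur at the end of a word. Edits may occur anywhere, as with the bi-invariant metrics considered by Rolli \cite{Rolli}. From the theory of quasimorphisms we borrow homogenization \cite{Hyers} and counting functions \cite{Brooks}. We also use a known argument on asymptotic points in subshifts of linear complexity \cite{DDMP}. Our tracks resemble the origin information of transducers \cite{Boj}, although here no machine is given.

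Section~\ref{sec:def} states the theorem, and Section~\ref{sec:M} sets up a monoid in which bounded errors disappear. We then describe $f$ on powers (Section~\ref{sec:powers}), on products of powers (Section~\ref{sec:tracks}) and on all words (Section~\ref{sec:all}).

\section{Formal analogies between words}\label{sec:def}

Throughout, $\Sigma$ and $\Gamma$ are finite nonempty alphabets and $\eps$ is the empty word. The \emph{distance} $d(u,v)$ is the least number of insertions and deletions of letters that turn $u$ into $v$.

Following \cite{SY}, let $R_k$ be the set of quadruples of words
\[
(x_1\cdots x_k,\ y_1\cdots y_k,\ z_1\cdots z_k,\ t_1\cdots t_k)
\]
in which every $(x_i,y_i,z_i,t_i)$ has the form $(s,s,s',s')$ or $(s,s',s,s')$, with $s,s'$ possibly empty. These are the \emph{proportions of degree at most $k$}. The equation $x:y::z:{?}$ is \emph{solvable} if $(x,y,z,t)\in R_k$ for some $t$ and $k$. Let $\widetilde R_k$ consist of the quadruples that are, entry by entry, within distance $k$ of a member of $R_k$.

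\begin{definition}\label{def:cap}
A function $f\colon\Sigma^*\to\Gamma^*$ is \emph{coarsely analogy-preserving} if for every $k$ there is a $K$ such that $(f(x),f(y),f(z),f(t))\in\widetilde R_K$ whenever $(x,y,z,t)\in R_k$ and $f(x):f(y)::f(z):{?}$ is solvable.
\end{definition}

As in \cite{CL}, nothing is required when the output equation has no solution.

\begin{definition}
A map $h\colon\Sigma^*\to\Gamma^*$ is a \emph{quasimorphism} if $d(h(uv),h(u)h(v))$ is bounded, and a \emph{quasi-antimorphism} if $d(h(uv),h(v)h(u))$ is bounded.
\end{definition}

\begin{theorem}\label{thm:main}
For finite alphabets $\Sigma,\Gamma$ and any function $f\colon\Sigma^*\to\Gamma^*$, the following are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item $f$ is coarsely analogy-preserving.
\item There is a $C$ such that $f$ maps $R_k$ into $\widetilde R_{Ck}$ for every $k\ge1$.
\item There are $h_1,\dots,h_m$, each a quasimorphism or a quasi-antimorphism, such that $f(w)=h_1(w)\cdots h_m(w)$ for all $w$.
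\end{enumerate}
\end{theorem}

Clearly (ii) implies (i). If (iii) holds, apply each $h_j$ separately to the $k$ factors of a proportion, and concatenate the results in the appropriate order. This gives a member of $R_{mk}$ within distance $O(k)$ of the image of the proportion, so (ii) holds. Our task is to prove that (i) implies (iii).

\begin{example}
Morphisms and constant maps are quasimorphisms. So is every map that rewrites each letter according to a neighbourhood of bounded size. The mirror image is an antimorphism. Thus (iii) covers affixation, local spelling changes, reduplication $w\mapsto ww$ and reversal. It excludes the map on $\{a,b\}^*$ that replaces every letter by the first letter of the word, by the next lemma.
\end{example}

A word $w$ is a \emph{$k$-shuffle} of $u$ and $v$ if $w=u_1v_1\cdots u_kv_k$, where $u=u_1\cdots u_k$ and $v=v_1\cdots v_k$. We call the $u_i$ and $v_i$ the \emph{pieces}.

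\begin{lemma}\label{lem:shuffle}
Let $f$ be coarsely analogy-preserving. Then $f$ is Lipschitz for $d$. Moreover, for every $k$ there is a $K$ such that, if $w$ is a $k$-shuffle of $u$ and $v$, then $f(w)$ is within distance $K$ of a $K$-shuffle of $f(u)$ and $f(v)$.
\end{lemma}

\begin{proof}
By Higman's lemma \cite{Higman}, every subset of $\Gamma^*$ has finitely many minimal elements for the subsequence order. So there is a finite $E\subseteq\Sigma^*$ such that every $f(u)$ has some $f(e)$ with $e\in E$ as a subsequence. If $c$ is the complementary subsequence, then $cy$ solves $f(e):f(u)::y:{?}$ for every $y$.

Let $w$ be a $k$-shuffle of $u$ and $v$, and choose such an $e$. The factors $(e,\eps,e,\eps)$, $(\eps,u_i,\eps,u_i)$ and $(\eps,\eps,v_i,v_i)$ show that $(e,u,ev,w)\in R_{2k+1}$. Hence the quadruple $(f(e),f(u),f(ev),f(w))$ is within distance $K$ of some $(x,y,z,t)\in R_K$, where $K$ depends only on $k$. Erasing $s$ in each factor $(s,s,s',s')$ or $(s,s',s,s')$ shows that $t$ is a $K$-shuffle of words within distance $|x|$ of $y$ and $z$. Now $|x|$ is bounded, and an edit in an argument of a shuffle can be carried out in the shuffle itself. Therefore $f(w)$ is within bounded distance of a $K$-shuffle of $f(u)$ and $f(ev)$.

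When $v$ is a letter, $f(ev)$ ranges over a finite set. This gives the Lipschitz property. Then $d(f(ev),f(v))$ is bounded for all $v$, and the second claim follows.
\end{proof}

The \emph{defect} of a map $\varphi$ from a monoid to a finite-dimensional normed space is $\sup_{x,y}\|\varphi(xy)-\varphi(x)-\varphi(y)\|$. The following standard fact goes back to Hyers \cite{Hyers}.

\begin{fact}\label{fact:hyers}
If $\varphi$ has defect $D<\infty$, then $\overline\varphi(x):=\lim_n\varphi(x^n)/n$ exists and $\|\varphi(x)-\overline\varphi(x)\|\le D$. If the monoid is commutative, then $\overline\varphi$ is additive.
\end{fact}

We also use the Fine--Wilf theorem \cite{FW}: a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

\section{Words up to bounded distance}\label{sec:M}

Fix a nonprincipal ultrafilter $\cU$ on $\IN$. Let $M_\Gamma$ be the monoid of sequences of words over $\Gamma$, two sequences being identified if their distance is bounded on a set in $\cU$. We write $1$ for its identity. Let $\Lambda$ be the space of real sequences modulo those bounded on a set in $\cU$. It is a totally ordered real vector space, whose positive elements are the sequences that tend to $+\infty$ along $\cU$.

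A real function is bounded if and only if its value on every sequence of arguments is $0$ in $\Lambda$. We call this remark \emph{transfer}. It turns identities in $M_\Gamma$ or $\Lambda$ into uniform bounds.

Each $y\in M_\Gamma$ has a length $|y|\in\Lambda_{\ge0}$, which vanishes only for $y=1$. A bounded number of edits moves positions by a bounded amount. Hence the factor $y[s,t]$ is well defined for $0\le s\le t\le|y|$. A finite factorization of $y$ is determined by the lengths of its factors, and any two have a common refinement. We write $w\in u\sh v$ if $w$ is a $k$-shuffle of $u$ and $v$ in this monoid for some $k\in\IN$.

By Lemma~\ref{lem:shuffle}, a coarsely analogy-preserving $f$ induces $F\colon M_\Sigma\to M_\Gamma$ with
\begin{equation}\label{eq:shuffle}
w\in u\sh v\quad\Longrightarrow\quad F(w)\in F(u)\sh F(v).
\end{equation}

A \emph{motif} is a primitive word considered up to cyclic shift. For a motif $\pi$ and a real $t\ge0$, let $\pi^{[t]}$ be a factor of $\pi\pi\pi\cdots$ of length $\lfloor t\rfloor$. For $t\in\Lambda_{\ge0}$ this defines an element of $M_\Gamma$, independent of the choices, which we call a \emph{run}. We have $\pi^{[s]}\pi^{[t]}=\pi^{[s+t]}$, and by the Fine--Wilf theorem a nontrivial run determines its motif. A finite product of runs is therefore uniquely a product of nontrivial runs with consecutive motifs distinct. These are its \emph{blocks}, and the sequence of their motifs is its \emph{skeleton}.

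For a factor-closed language $\cL$, let $\nu_\cL(y)$ be the least number of words of $\cL\cup\Gamma$ whose product is $y$. This function has defect at most $1$. For a finite set $\cB$ of motifs, write $\nu_\cB$ when $\cL$ consists of the factors of powers of members of $\cB$. Then $\nu_\cB$ induces an additive map $M_\Gamma\to\Lambda_{\ge0}$. Its zero set $T_\cB$ consists of the finite products of runs with motifs in $\cB$.

Write $x\sim_\cB y$ if some $z$ can be obtained from each of $x$ and $y$ by deleting finitely many factors that lie in $T_\cB$. This is a congruence on $M_\Gamma$. For transitivity, refine the two factorizations of the middle term and keep only the factors kept in both.

\begin{lemma}\label{lem:three}
If $x\sim_\cB y$ for three pairwise disjoint finite sets $\cB$, then $x=y$.
\end{lemma}

\begin{proof}
Suppose $x\ne y$. The set $I$ of all $t\le\min(|x|,|y|)$ with $x[0,t]=y[0,t]$ is an initial segment of $\Lambda_{\ge0}$. We claim that if $x\sim_\cB y$, then there is a $t_0\in I$ such that, for every $t\in I$ with $t\ge t_0$, one of $x[t,|x|]$ and $y[t,|y|]$ begins with a nontrivial run with motif in $\cB$. An element begins with runs of at most one motif, so this cannot hold for three disjoint sets.

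The relation $x\sim_\cB y$ gives a finite path from $(0,0)$ to $(|x|,|y|)$. Each step either advances one coordinate over a factor in $T_\cB$, or advances both over equal factors. The path ends outside $I\times I$. Consider a step that leaves $I\times I$ from $(a,b)$. If it is of the first kind, take $t_0=a$ or $t_0=b$, according to the coordinate that moves.

Otherwise $x[a,a+\ell]=y[b,b+\ell]$. By symmetry assume $a\ge b$, so that $a+\ell\notin I$. Then $\delta:=a-b>0$, since $a=b$ would give $a+\ell\in I$. Let $t\in I$ with $t\ge a$. Using first $t\in I$ and then the path, we get
\[
\nu_\cB(y[0,t])=\nu_\cB(x[0,t])=\nu_\cB(y[0,t-\delta]).
\]
So $y[t-\delta,t]$ is a nontrivial element of $T_\cB$. It shares a nontrivial prefix with $y[t-\delta,b+\ell]=x[t,a+\ell]$. Thus $t_0=a$ works.
\end{proof}

\section{Images of powers}\label{sec:powers}

By Lemma~\ref{lem:shuffle}, the next result applies to $g(n)=f(x^n)$ for every word $x$.

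\begin{proposition}\label{prop:powers}
Let $g\colon\IN\to\Gamma^*$ and $K\ge1$. Suppose that $g(a+b)$ is always within distance $K$ of a $K$-shuffle of $g(a)$ and $g(b)$. Then $\nu_\cB(g(n))$ is bounded for some finite set $\cB$ of motifs.
\end{proposition}

\begin{proof}
Put $C=8K$. Suppose that a map $\varphi$ on $\Gamma^*$ has defect at most $D$ and norm at most $D$ on letters. One edit changes $\varphi$ by at most $4D$, so $\varphi\circ g$ has defect at most $CD$. By Fact~\ref{fact:hyers}, there is a $c_\varphi$ with
\begin{equation}\label{eq:rate}
\|\varphi(g(n))-nc_\varphi\|\le CD\qquad\text{for all }n.
\end{equation}
Let $\lambda$ be this rate for the length function. Let $c_\alpha$ be the rate for the number $N_\alpha$ of occurrences of a nonempty word $\alpha$ as a factor. If $\lambda=0$, then $g$ is bounded, so assume $\lambda>0$. We have $\sum_{|\alpha|=\ell}c_\alpha=\lambda$ and $c_\alpha=\sum_{a\in\Gamma}c_{a\alpha}=\sum_{a\in\Gamma}c_{\alpha a}$. Hence $\cL:=\{\eps\}\cup\{\alpha\mid c_\alpha>0\}$ is the set of factors of a subshift $X\subseteq\Gamma^\IZ$.

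\smallskip
\emph{Step 1: $\nu_\cL(g(n))\le C$.}
Let $\cL_\ell$ consist of the words whose factors of length at most $\ell$ lie in $\cL$. For fixed $\ell$, the words of length at most $\ell$ outside $\cL$ have boundedly many occurrences in $g(n)$. Isolating the first letter of each occurrence shows that $\nu_{\cL_\ell}(g(n))$ is bounded. By \eqref{eq:rate} with $D=1$, it is at most $C$. Now take $\ell\ge|g(n)|$.

If $X$ is finite, its points are periodic and we are done. Suppose that $X$ is infinite.

\smallskip
\emph{Step 2: only countably many pairs of distinct points of $X$ agree on a half-line.}
Apply \eqref{eq:rate} to $(N_\alpha)_{|\alpha|=\ell}$ with the $\ell^1$-norm and $D=\ell$. Since the counts are integers,
\[
\sum_{|\alpha|=\ell}\operatorname{dist}(nc_\alpha,\IZ)\le C\ell .
\]
For $c\notin\IZ$, the asymptotic mean of $\operatorname{dist}(nc,\IZ)$ is at least $2/9$. At most $\lambda$ of these $c_\alpha$ are positive integers. So the number $p(\ell)$ of words of length $\ell$ in $\cL$ is at most $\lambda+5C\ell$.

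We now argue as in \cite{DDMP}. Call a right-infinite word \emph{special} if it occurs in $X$ after two different letters. The special words have at most $p(\ell+1)-p(\ell)$ prefixes of length $\ell$, and this difference is bounded on an infinite set of $\ell$. So there are finitely many special words. A point that agrees with another point on a right half-line has a special tail. If its special tails start arbitrarily far to the left, one of them recurs arbitrarily far to the left and the point is periodic. Otherwise the point is determined by its leftmost special tail, the position of that tail and the preceding letter. There are countably many such points. Left half-lines are symmetric.

\smallskip
\emph{Step 3: markers.}
For each $\ell\ge3$, some word of length $\ell$ in $\cL$ has least period greater than $\ell/3$. Otherwise, by the Fine--Wilf theorem, consecutive windows of length $\ell$ in any point would have the same least period, and $X$ would be finite. Choose such words $\alpha_1,\alpha_2,\dots$ of rapidly increasing lengths $\ell_k$, and put $c_k=c_{\alpha_k}$. Occurrences of $\alpha_k$ start more than $\ell_k/3$ apart. So at most three of them cross any cut, and $0<c_k\le3\lambda/\ell_k$. We arrange that
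\[
c_1\le 1/100,\qquad c_{k+1}\le c_k/100,\qquad \sum_k 3/\ell_k<1/2 .
\]

Successively distinguish one position in each $\alpha_k$. In every occurrence of $\alpha_k$, this position is said to have \emph{mark} $k$. We choose it at distance at least $\ell_{k-1}$ from both ends, and without a mark $j<k$ from an occurrence inside $\alpha_k$. This excludes at most $2\ell_{k-1}+\ell_k/2+k$ positions, so it is possible if $\ell_k$ is large enough. Each position of a point $\xi\in X$ then has at most one mark. Let $\psi(\xi,i)$ be the $k$-th unit vector if position $i$ has mark $k$, and $0$ if it has no mark.

If $\xi,\xi'\in X$ agree on a half-line $J$, consider $\sum_{i\in J}(\psi(\xi,i)-\psi(\xi',i))$. Each coordinate is a finite sum with value in $[-3,3]$. Let $G\subseteq\ell^\infty$ be the group generated by these vectors and the unit vectors. By Step 2, $G$ is countable.

\smallskip
\emph{Step 4: the discrepancies lie in a separable space.}
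For each $n$, cut $g(n)$ into at most $C$ words of $\cL\cup\Gamma$. For each of these that lies in $\cL$, fix an occurrence in a point of $X$, and copy its marks to $g(n)$. Let $\Phi_k(n)$ be the number of marks $k$ in $g(n)$. It differs from $N_{\alpha_k}(g(n))$ by $O(C)$. By \eqref{eq:rate} with $D=3$, the numbers $e_k(n):=\Phi_k(n)-nc_k$ are bounded uniformly in $k$ and $n$. For a sequence $a=(a_i)$ of natural numbers, put
\[
e(a):=\bigl(\lim\nolimits_{i\to\cU}e_k(a_i)\bigr)_k\in\ell^\infty .
\]

We claim that $e(2a)-2e(a)\in G$. This vector is the coordinatewise limit of the difference between the numbers of marks in $g(2a_i)$ and in two copies of $g(a_i)$. Apart from boundedly many letters, both sides can be cut into the same list of pieces. The list can be given a fixed length, with each piece lying inside one chosen factor on each side.

The remaining letters, and the pieces whose lengths are bounded along $\cU$, contribute an integer vector of finite support, because a position has at most one mark. Any other piece comes with two occurrences in points of $X$. Align their left ends and pass to the limit along $\cU$. This gives two points of $X$ that agree on a right half-line. The right ends likewise give two points that agree on a left half-line. The marks $k$ in the two occurrences coincide at distance more than $\ell_k$ from the ends. So the piece contributes the sum of two generators of $G$, and the claim follows.

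Iterating gives $e(a)-2^{-t}e(2^ta)\in 2^{-t}G$. Since $e$ is bounded, every $e(a)$ lies in the closure of $\IQ G$, which is separable.

\smallskip
\emph{Step 5: contradiction.}
Let $S$ be any set of positive integers. For each $i$ there is an $a_i\in\IN$ such that, for all $k\le i$, the number $a_ic_k$ is within $1/10$ of $\frac12\mathbf 1_S(k)$ modulo $1$. Indeed, for $k=i,i-1,\dots,1$, add an integer in $[0,1/c_k]$ that meets the $k$-th target within $c_k$. Later additions disturb this by at most $c_k\sum_{j<k}1/c_j\le1/99$.

Now $e_k(n)\equiv-nc_k$ modulo $1$. So the vectors $e(a)$ obtained from different sets $S$ are at distance at least $3/10$ from each other. There are uncountably many of them, which contradicts Step 4.
\end{proof}

\section{Decomposition into tracks}\label{sec:tracks}

In this section and in the proof of Theorem~\ref{thm:main}, $f$ is coarsely analogy-preserving. For a list $\sigma=(x_1,\dots,x_r)$ of nonempty words, write $\sigma(n)=x_1^{n_1}\cdots x_r^{n_r}$.

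\begin{lemma}\label{lem:linear}
For each $\sigma$ there are unique motifs $\rho_1,\dots,\rho_s$, with consecutive ones distinct, and unique nonzero linear forms $L_1,\dots,L_s$ with nonnegative real coefficients, such that
\[
F(\sigma(n))=\rho_1^{[L_1(n)]}\cdots\rho_s^{[L_s(n)]}\qquad\text{for all }n\in\Lambda_{\ge0}^r.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shuffle} and Proposition~\ref{prop:powers}, there are $\cB$ and $C$ with $\nu_\cB(f(\sigma(n)))\le C$ for all $n\in\IN^r$. Call a sequence of motifs, with consecutive ones distinct, \emph{present} if for every $D$ some $f(\sigma(n))$ contains disjoint periodic factors of length $D$ with these motifs, in this order. A present sequence has length at most $C$. Let $\tau=(\rho_1,\dots,\rho_s)$ be a longest one.

The word $\sigma(n+n')$ is an $r$-shuffle of $\sigma(n)$ and $\sigma(n')$. So long periodic factors of $f(\sigma(n))$ leave factors of proportional length in $f(\sigma(n+n'))$, uniformly in $n'$. Hence, if all coordinates of $n\in\Lambda^r$ are positive, the skeleton of $F(\sigma(n))$ contains $\tau$ as a subsequence. This skeleton is itself present, so it equals $\tau$.

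For $n\in\IN^r$, choose integers $\ell_p(n)\ge0$ that minimize the distance from $f(\sigma(n))$ to $\prod_p\rho_p^{[\ell_p(n)]}$. Suppose that $Y\in Y'\sh Y''$ and that all three have skeleton $\tau$. Nontrivial pieces of consecutive blocks of $Y'$ must lie in different blocks of $Y$. So the $p$-th block of $Y'$ lies in the $p$-th block of $Y$, and the same holds for $Y''$. By \eqref{eq:shuffle}, $\ell_p(n+n')=\ell_p(n)+\ell_p(n')$ in $\Lambda$ whenever $n,n'$ have positive coordinates.

Consequently there is an integer $N$ such that, on the integer vectors with all coordinates at least $N$, the minimized distance and the defects of the $\ell_p$ are at most $N$. Otherwise the counterexamples for $N=1,2,\dots$ would form sequences with positive coordinates. Homogenization on this semigroup gives $\ell_p=L_p+O(1)$, with $L_p$ linear. It is nonnegative and unbounded there, so its coefficients are nonnegative and not all zero. The Lipschitz property extends the formula to all $n$. Uniqueness follows from the uniqueness of blocks.
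\end{proof}

\begin{proposition}\label{prop:tracks}
There are finitely many \emph{tracks} $j=1,\dots,m$, each \emph{forward} or \emph{backward}, nonzero functions $\lambda_j\colon\Sigma^+\to\IR_{\ge0}$, and motifs $\pi_j(x)$ defined when $\lambda_j(x)>0$, such that
\begin{equation}\label{eq:tracks}
F(x_1^{n_1}\cdots x_r^{n_r})=\prod_{j=1}^m\ \prod_i\ \pi_j(x_i)^{[\lambda_j(x_i)n_i]}
\end{equation}
for all $r$, all $x_i\in\Sigma^+$ and all $n_i\in\Lambda_{\ge0}$. The inner product is taken in increasing order of $i$ for forward $j$, and in decreasing order for backward $j$.
\end{proposition}

\begin{proof}
Label each $q\in\IQ$ with a word $x_q\in\Sigma^+$, so that every word occurs densely. Let $\lambda(x)=\lim_n|f(x^n)|/n$. A \emph{point} is a pair $(q,t)$ with $t$ real and $0\le t<\lambda(x_q)$. Its \emph{type} is $(x_q,t)$.

\smallskip
\emph{An order on the points.}
For finite $I\subseteq\IQ$, apply Lemma~\ref{lem:linear} to $\sigma_I=(x_q)_{q\in I}$. Let $L_{p,q}$ be the coefficient of $n_q$ in $L_p$, so that $\sum_pL_{p,q}=\lambda(x_q)$. For $q\in I$, let $b_I(q,t)$ be the index $p$ with
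\[
\sum_{p'<p}L_{p',q}\le t<\sum_{p'\le p}L_{p',q}.
\]
If $I\subseteq I'$, the expression for $\sigma_I$ arises from that for $\sigma_{I'}$ by setting variables to zero, deleting empty blocks and merging neighbours with equal motifs. So $b_I$ is the composite of $b_{I'}$ with a nondecreasing map that preserves motifs. In particular, each point has a motif, which depends only on its type.

Put $\alpha<\beta$ if $b_I(\alpha)<b_I(\beta)$ for some $I$, and hence for all larger $I$. If neither $\alpha<\beta$ nor $\beta<\alpha$, call the points \emph{tied}. This defines a total preorder, along which every $b_I$ is nondecreasing. By density, the comparison of $(q,t)$ with $(q',t')$ depends only on their types and on the sign of $q-q'$.

For a type $\theta$, let $\theta_q$ be its point over $q$, when there is one. The points $\theta_q$ increase strictly with $q$, decrease strictly, or are all tied. Suppose that they increase, and let $\theta'_{q'}$ be any point. The $\theta_q$ with $q<q'$ are all below it or all above it, and the same holds for $q>q'$. So there are three cases. The points of type $\theta'$ lie below all $\theta_q$, or they lie above all $\theta_q$, or
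\[
\theta_q<\theta'_{q'}<\theta_{q''}\qquad\text{whenever }q<q'<q''.
\]
The points whose types fall under the third case form a \emph{forward class}. By density, $(q,t)<(q',t')$ within this class whenever $q<q'$. Every other point lies strictly below or strictly above the whole class. So each type in the class defines the same class. Decreasing types give \emph{backward classes} in the same way. We group the remaining points into classes of tied points. Thus the points are partitioned into linearly ordered classes, each a union of types.

\smallskip
\emph{There are finitely many classes.}
From $2k+1$ classes choose points $\alpha_0<\beta_1<\alpha_1<\dots<\beta_k<\alpha_k$, with the $\alpha_i$ over negative and the $\beta_i$ over positive rationals. Take an $I$ that witnesses these inequalities. Let $N$ and $N^2$ be the elements $(i)_i$ and $(i^2)_i$ of $\Lambda$. Put $n_q=N^2$ for $q\le0$ and $n_q=N$ for $q>0$, and write $\sigma_I(n)=uv$ accordingly. Then $F(uv)$ is a $K$-shuffle of $F(u)$ and $F(v)$, with $K$ depending only on $f$.

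Consider the $k$ segments of $F(uv)$ between the midpoints of the blocks $b_I(\alpha_{i-1})$ and $b_I(\alpha_i)$. Each has length at least a positive real multiple of $N^2$. It also has an interior block $b_I(\beta_i)$ of length $aN^2+bN$ with $b>0$. All blocks of $F(u)$ have lengths in $\IR N^2$, so no segment is a factor of $F(u)$. Hence every segment overlaps a piece of $F(v)$. These pieces have length $O(N)$, so each overlaps at most two segments. Thus $k\le2K$.

\smallskip
\emph{The formula.}
For the $j$-th class, the $t$ with $(q,t)$ in the class form an interval that depends only on $x=x_q$. Let $\lambda_j(x)$ be its length. All its points have the same motif $\pi_j(x)$. This is clear for tied points. In a forward or backward class, two different motifs would give $2k$ increasing points with alternating motifs over any $k$ rationals labelled $x$. Then $F(x^{kN})$ would have at least $2k$ blocks for every $k$, contrary to Lemma~\ref{lem:linear} for $\sigma=(x)$.

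Every list of nonempty words is some $\sigma_I$. List the intervals over $I$ class by class, by decreasing $q$ in backward classes and by increasing $q$ otherwise. Stretch the intervals over $q$ by the factor $n_q$. The function $b_I$ is nondecreasing along this list, and the part on which it equals $p$ has total length $L_p(n)$ and motif $\rho_p$. This is \eqref{eq:tracks}. The tracks are the classes with $\lambda_j\ne0$, tied classes being counted as forward.
\end{proof}

Call the track $j$ \emph{flat} if $\pi_j$ is constant. After merging, we may assume that consecutive flat tracks have different motifs. Put $\lambda_j(\eps)=0$ and $\mu_j=\lambda_1+\dots+\lambda_j$, with $\mu_0=0$. Then $\mu_m(x)=\lim_n|f(x^n)|/n=O(|x|)$, and $|f(x)|=\mu_m(x)+O(1)$ by Fact~\ref{fact:hyers}. If $m=0$, then $f$ is bounded and is itself a quasimorphism. We assume from now on that $m\ge1$.

\section{Explicit description of the functions}\label{sec:all}

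Define $h_1,\dots,h_m$ by cutting
\[
f(w)=h_1(w)\cdots h_m(w)
\]
at the positions $\min(|f(w)|,\lfloor\mu_j(w)\rfloor)$ for $0<j<m$. The error hidden in \eqref{eq:tracks} depends on the words $x_i$, so that formula does not yet show that the $h_j$ are as required. To obtain uniform bounds, we place two arbitrary words in a fixed frame of long powers.

\subsection*{Frames}
For finite $A\subseteq\Sigma^+$, let $\cB_j(A)=\{\pi_j(x)\mid x\in A,\ \lambda_j(x)>0\}$. Call $A$ \emph{adequate} if every $\cB_j(A)$ is nonempty, and has at least two elements when $j$ is not flat. Adequate sets exist. Fix one, $A=\{x_1,\dots,x_r\}$, and put
\[
Z_n=(x_1^n\cdots x_r^n)^2,\qquad W(n,u,v)=Z_n\,u\,Z_n\,v\,Z_n .
\]
For sequences $n,u,v$, write $Y(n,u,v)=F(W(n,u,v))$. By \eqref{eq:shuffle},
\begin{align}
Y(n+n',uu',vv')&\in Y(n,u,v)\sh Y(n',u',v'),\label{eq:add}\\
Y(n,u,v)&\in Y(n,1,1)\sh F(uv).\label{eq:insert}
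\end{align}

For $n>0$, let $H_j$ be the contribution of $Z_n$ to track $j$ in \eqref{eq:tracks}. It is one block if $j$ is flat, and has at least four blocks otherwise. Write
\[
Y(n,1,1)=H_1^3\cdots H_m^3=\rho_1^{[a_1n]}\cdots\rho_s^{[a_sn]}
\]
as a product of blocks. The two places between the copies of $H_j$ are the \emph{slots} of track $j$. The first is the $u$-slot and the second the $v$-slot if $j$ is forward, and conversely if $j$ is backward. A block is \emph{safe} if no slot of a non-flat track lies inside it or at one of its ends. An index $p\in\{0,\dots,s\}$ is a \emph{gate} if $p\in\{0,s\}$ or the blocks $p$ and $p+1$ are both safe. We think of it as the boundary after block $p$.

A gate has \emph{rank} $(i,i')$ if it is preceded by the $u$-slots of exactly the tracks $1,\dots,i$ and by the $v$-slots of exactly the tracks $1,\dots,i'$. Since each non-flat $H_j$ has at least four blocks, we have the following gates.
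\begin{enumerate}[label=(G\arabic*)]
\item If $j$ is flat, the block containing $H_j^3$ is safe. Its ends are gates of ranks $(j-1,j-1)$ and $(j,j)$.
\item If $j$ is not flat, there is a gate between the second and third blocks of each copy of $H_j$. For forward $j$, these three gates have ranks $(j-1,j-1)$, $(j,j-1)$ and $(j,j)$. For backward $j$, the middle rank is $(j-1,j)$.
\end{enumerate}

Fix a \emph{scale} $n_0>0$ in $\Lambda$. An element is \emph{small} if its length is less than $cn_0$ for every real $c>0$, and \emph{large} otherwise. A factorization $Y=B_1\cdots B_s$ is a \emph{framing} if
\begin{enumerate}[label=(F\arabic*)]
\item each $B_p$ is a finite product of small factors and runs of motif $\rho_p$, and is a single run of motif $\rho_p$ when block $p$ is safe;
\item each $B_p$ is large.
\end{enumerate}
We use the following observation twice.
\begin{itemize}
\item[$(*)$] Assume (F1). Suppose that $Y$ contains, in this order, disjoint large runs of motifs $\rho_1,\dots,\rho_s$, each inside a single $B_q$. Then the $p$-th run lies in $B_p$.
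\end{itemize}
Indeed, a large run inside $B_q$ has motif $\rho_q$, so consecutive runs lie in different factors.

\begin{lemma}\label{lem:framing}
Factorizations $f(W(n,u,v))=B_1\cdots B_s$ can be chosen for all $n\in\IN$ and $u,v\in\Sigma^*$ with the following property. At every scale $n_0$, they induce a framing of $Y(n,u,v)$ whenever $n\ge n_0$ and the sequences $u,v$ are small.
\end{lemma}

\begin{proof}
Form a \emph{pattern} by cutting $Y(n,1,1)$ at its block boundaries and at the slots of the non-flat tracks, recording the motif of each part, and inserting a wildcard at each such slot. The pattern does not depend on $n$. Let $0<\eta\le1$. Consider a factorization of a word with one factor $y_i$ for each entry of the pattern. Charge $\nu_{\{\rho\}}(y_i)$ for an entry $\rho$, and $\eta|y_i|$ for a wildcard. Let $\kappa_\eta(y)$ be the least total charge of a factorization of $y$.

One edit changes $\kappa_\eta$ by $O(1)$. A factorization of a $K$-shuffle $y$ of $y'$ and $y''$ induces factorizations of $y'$ and $y''$, which show that $\kappa_\eta(y')+\kappa_\eta(y'')\le\kappa_\eta(y)+O(K)$. By Lemma~\ref{lem:shuffle}, there is thus a $C$, independent of $\eta,n,u,v$, with
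\[
2\kappa_\eta\bigl(f(W(n,u,v))\bigr)\le\kappa_\eta\bigl(f(W(2n,u^2,v^2))\bigr)+C .
\]
Iterating, we obtain for every power $k$ of $2$
\[
\kappa_\eta\bigl(f(W(n,u,v))\bigr)\le C+\frac1k\,\kappa_\eta\bigl(f(W(kn,u^k,v^k))\bigr).
\]
Fix $n,u,v$. By \eqref{eq:tracks} and transfer, the last charge is at most $\eta k(\mu_m(u)+\mu_m(v))$ plus a term bounded in $k$. Take $\eta=1/(1+|uv|)$ and let $k\to\infty$. It follows that $f(W(n,u,v))$ has a factorization whose charge is bounded independently of $n,u,v$.

Choose one, and group its factors by blocks, attaching each wildcard to a block that contains its slot or ends there. On sequences, the wildcard factors have length $O(|uv|)$ and the others are runs. This gives (F1). By \eqref{eq:insert}, after refinement each block of $Y(n,1,1)$ has a large piece inside a single $B_q$. So $(*)$ gives (F2).
\end{proof}

\begin{lemma}\label{lem:gates}
Let $Y=B_1\cdots B_s$ and $Y'=B'_1\cdots B'_s$ be framings at the same scale, and let $Y$ be written as a shuffle of $Y'$ and some $y$. For every gate $p$, the part of $Y'$ that lies in $B_1\cdots B_p$ is $B'_1\cdots B'_p$.
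\end{lemma}

\begin{proof}
Refine the pieces of $Y'$ so that each lies in one $B_q$, and in one run or small factor of the framing of $Y'$. Choose a large piece of each $B'_q$. By $(*)$, it lies in $B_q$. Let $0<p<s$ be a gate. A nontrivial piece of $Y'$ between those chosen for $p$ and $p+1$ lies in both $B_pB_{p+1}$ and $B'_pB'_{p+1}$. These four factors are runs and $\rho_p\ne\rho_{p+1}$. So the piece lies in $B_p$ if and only if it lies in $B'_p$. The other pieces are on the correct side because a shuffle preserves order.
\end{proof}

Taking $y=1$ shows that the position of a gate does not depend on the framing.

\begin{lemma}\label{lem:position}
Let $p$ be a gate of rank $(i,i')$. If $u,v$ are small and $n\ge n_0$, then its position in $Y(n,u,v)$ is
\[
(a_1+\dots+a_p)n+\mu_i(u)+\mu_{i'}(v).
\]
Moreover, every $\mu_j$ has finite defect, and $\mu_j(x^k)=k\mu_j(x)$.
\end{lemma}

\begin{proof}
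For the factorizations of Lemma~\ref{lem:framing}, put
\[
\Delta(n,u,v)=|B_1\cdots B_p|-(a_1+\dots+a_p)n.
\]
Apply Lemma~\ref{lem:gates} to both arguments of the shuffle \eqref{eq:add}. For small sequences $u,v,u',v'$ and $n,n'\ge n_0$, we get in $\Lambda$
\begin{equation}\label{eq:delta}
\Delta(n+n',uu',vv')=\Delta(n,u,v)+\Delta(n',u',v').
\end{equation}
Since $\Delta(n,1,1)=0$, it follows that $\Delta(n,u,v)=\Delta(n+n',u,v)=\Delta(n',u,v)$.

For words $u,v$, put $\Delta(u,v):=\Delta((1+|uv|)^2,u,v)$. Then $\Delta(n,u,v)=\Delta(u,v)$ in $\Lambda$ whenever the sequences $u,v$ are small at scale $n$. If $|uv|>0$ in $\Lambda$, this follows by using the scale $\min(n,(1+|uv|)^2)$. If $|uv|=0$, both sides vanish.

Any finitely many sequences are small at some scale. So \eqref{eq:delta} and transfer show that $\Delta$ has finite defect on $\Sigma^*\times\Sigma^*$. For fixed words $u,v$ and a sequence $k\to\infty$, formula \eqref{eq:tracks} gives a framing of $Y(k^2,u^k,v^k)$ at scale $k^2$. From it we read off $\Delta(u^k,v^k)=k(\mu_i(u)+\mu_{i'}(v))$. Hence $\overline\Delta(u,v)=\mu_i(u)+\mu_{i'}(v)$, and Fact~\ref{fact:hyers} gives the first claim. For the second, take a gate of rank $(j,j)$ and note that $\mu_j(x)=\overline\Delta(x,\eps)$.
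\end{proof}

Thus $\mu_j$ induces an additive map $M_\Sigma\to\Lambda$, and $h_j$ induces the map
\[
F_j(w)=F(w)[\mu_{j-1}(w),\mu_j(w)].
\]
On a product of powers, $F_j$ is the $j$-th factor of \eqref{eq:tracks}. Note that $F_j$ does not depend on $A$.

\begin{lemma}\label{lem:modulo}
If $j$ is flat, then $F_j$ is a morphism. Otherwise, for every adequate $A$ and all $u,v\in M_\Sigma$,
\[
F_j(uv)\sim_{\cB_j(A)}
\begin{cases}
F_j(u)F_j(v)&\text{if $j$ is forward,}\\
F_j(v)F_j(u)&\text{if $j$ is backward.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Choose a scale $n$ at which $u,v$ are small. For gates $p\le q$, write $Y\langle p,q\rangle=B_{p+1}\cdots B_q$. If their ranks are $(i,i')$ and $(l,l')$, then \eqref{eq:insert} and Lemmas~\ref{lem:gates} and~\ref{lem:position} give
\begin{equation}\label{eq:local}
Y(n,u,v)\langle p,q\rangle\in Y(n,1,1)\langle p,q\rangle\sh F(uv)[\mu_i(u)+\mu_{i'}(v),\ \mu_l(u)+\mu_{l'}(v)].
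\end{equation}

Let $j$ be flat, and use the gates (G1). The left side of \eqref{eq:local} is a run of motif $\pi_j$, and the last term is $F_j(uv)$. So every value of $F_j$ is a run of that motif. Its length is additive, so $F_j$ is a morphism.

Let $j$ be forward and not flat. Let $p_1<p_2<p_3$ be the gates (G2), and write $\sim$ for $\sim_{\cB_j(A)}$. The element $Y(n,1,1)\langle p_1,p_3\rangle$ lies in $T_{\cB_j(A)}$. Hence \eqref{eq:local} gives
\begin{align*}
Y(n,u,1)\langle p_1,p_2\rangle&\sim F_j(u),& Y(n,1,v)\langle p_1,p_2\rangle&\in T_{\cB_j(A)},\\
Y(n,u,1)\langle p_2,p_3\rangle&\in T_{\cB_j(A)},& Y(n,1,v)\langle p_2,p_3\rangle&\sim F_j(v).
\end{align*}
By \eqref{eq:add}, $Y(2n,u,v)$ is a shuffle of $Y(n,u,1)$ and $Y(n,1,v)$. By Lemma~\ref{lem:gates}, this shuffle respects the gates. So $Y(2n,u,v)\langle p_1,p_3\rangle\sim F_j(u)F_j(v)$. On the other hand, \eqref{eq:local} with $2n$ in place of $n$ gives $Y(2n,u,v)\langle p_1,p_3\rangle\sim F_j(uv)$. The backward case is the same, with the two intervals exchanged.
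\end{proof}

It remains to remove the ambiguity in Lemma~\ref{lem:modulo}, which we do by changing the frame.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that for every finite set $\cB$ of motifs there is a word $x$ such that $\lambda_j(x)>0$ for all $j$, and $\pi_j(x)\notin\cB$ for all non-flat $j$.

Fix an adequate $A$, and enlarge $\cB$ so that it contains every $\cB_j(A)$. By Lemma~\ref{lem:modulo}, $\nu_\cB\circ F_j$ is additive. By transfer, all $\nu_\cB\circ h_j$ have defect at most some $D$. If $\lambda_j(x)=0$ or $\pi_j(x)\in\cB$, then $\nu_\cB(h_j(x^k))$ is bounded in $k$, and Fact~\ref{fact:hyers} gives $\nu_\cB(h_j(x))\le D$.

Now fix an integer $t>D$ and let $n\to\infty$ along $\cU$. Then $F_j(Z_n^t)=H_j^t$. This element has positive length for every $j$, and more than $D$ blocks for non-flat $j$. So for some integer $n$, the word $x=Z_n^t$ has $\lambda_j(x)>0$ for all $j$, and $\nu_\cB(h_j(x))>D$ for all non-flat $j$. This proves the claim.

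Apply the claim six times, each time adding the motifs already obtained to $\cB$, and group the six words into pairs $A_1,A_2,A_3$. Each pair is adequate. For non-flat $j$, the sets $\cB_j(A_1)$, $\cB_j(A_2)$, $\cB_j(A_3)$ are pairwise disjoint. By Lemmas~\ref{lem:modulo} and~\ref{lem:three}, every $F_j$ is a morphism or an antimorphism. By transfer, every $h_j$ is a quasimorphism or a quasi-antimorphism. Thus (i) implies (iii).
\end{proof}

Definition~\ref{def:cap} extends to functions of several arguments by reading $R_k$ componentwise on the inputs, as in \cite{CL}.

\begin{corollary}\label{cor:arity}
A function $f\colon(\Sigma^*)^n\to\Gamma^*$ is coarsely analogy-preserving if and only if it is within bounded distance of a function
\[
(w_1,\dots,w_n)\mapsto h_1(w_{i_1})\cdots h_m(w_{i_m}),
\]
where each $h_j$ is a quasimorphism or a quasi-antimorphism.
\end{corollary}

\begin{proof}
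Sufficiency is proved as for one argument. For necessity, let $\Sigma'$ be the union of $n$ disjoint copies of $\Sigma$. Let $P_i\colon(\Sigma')^*\to\Sigma^*$ erase all letters outside the $i$-th copy. Morphisms preserve $R_k$, so $w\mapsto f(P_1(w),\dots,P_n(w))$ is coarsely analogy-preserving. Apply Theorem~\ref{thm:main} to this function and evaluate at $w_1\cdots w_n$, with $w_i$ written in the $i$-th copy. Each track splits into $n$ factors at a bounded cost.
\end{proof}

We finish with one family of examples that marks the limits of the theorem.

\begin{proposition}\label{prop:sharp}
Let $\gamma\colon\IN\to\IN$ be nondecreasing and subadditive, with $\gamma(n)\le n$. Define $f_\gamma\colon\{a\}^*\to\{0,1\}^*$ by
\[
f_\gamma(a^n)=(0011)^{n-\gamma(n)}(0101)^{\gamma(n)}.
\]
Then $f_\gamma$ maps every proportion between words of length at most $N$ to a proportion of degree $O(1+\gamma(N))$, with no edits. Moreover:
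\begin{enumerate}[label=\upshape(\roman*)]
\item If $\gamma$ is unbounded and $\gamma(n)=o(n)$, then $f_\gamma$ is not within bounded distance of a finite concatenation of quasimorphisms and quasi-antimorphisms.
\item If $\gamma(n)=\lceil\theta n\rceil$ with $0<\theta<1$ irrational, then the output degree is bounded, but $f_\gamma$ is not within bounded distance of a finite concatenation of morphisms, antimorphisms and constants.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(a^p,a^q,a^s,a^t)$ be a proportion, so that $p+t=q+s$. By symmetry, assume that $c:=\gamma(q)+\gamma(s)\le\gamma(p)+\gamma(t)$, and let $e$ be the difference. Since $c\ge\gamma(p+t)$, we have $e\le\min(\gamma(p),\gamma(t))$.

The word $(0011)^{p+t-c}(0101)^c$ is a $2$-shuffle of $f_\gamma(a^q)$ and $f_\gamma(a^s)$. It is also an $O(1+e)$-shuffle of $f_\gamma(a^p)$ and $f_\gamma(a^t)$, because each of the $e$ missing copies of $0011$ can be formed from one $01$ of each word. Refine the two factorizations. Each piece $w$ gives one of the quadruples $(w,w,\eps,\eps)$, $(w,\eps,w,\eps)$, $(\eps,w,\eps,w)$, $(\eps,\eps,w,w)$. So the images form a proportion of degree $O(1+e)$.

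The factor $11$ occurs $n-\gamma(n)$ times in $f_\gamma(a^n)$. In (i), this is not of the form $bn+O(1)$. But a function within bounded distance of such a concatenation is coarsely analogy-preserving, and so satisfies \eqref{eq:rate}. In (ii), we have $e\le1$, and the rate of $11$ is $1-\theta$. For a concatenation of morphisms, antimorphisms and constants, this rate is an integer.
\end{proof}

In (i), $\gamma$ may tend to infinity arbitrarily slowly: take the ceiling of a suitable concave function. Hence no unbounded dependence of the output degree on the length can be allowed in Theorem~\ref{thm:main}.

\section{Conclusion and perspectives}

We have determined the functions on words over finite alphabets for which analogical inference is sound with bounded degree and up to boundedly many edits. The hypothesis only places the correct output near one of many solutions. The conclusion supplies a single rule that finds such a nearby proportion, namely to work factor by factor on each track. It also shows that these functions are close to finite-state ones. Cutting $w$ into factors of length at most $\ell$, one computes $f(w)$ up to $O(|w|/\ell)$ edits by $m$ passes over $w$, using finite tables.

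Several questions remain. Our proof uses input proportions of every degree, and we do not know whether one fixed degree suffices. The constants are obtained by compactness, and explicit bounds would be useful. We have not singled out, among the functions of Theorem~\ref{thm:main}, those that preserve proportions with no edits at all. Finally, the factorial model is also defined on trees \cite{SY}, where the same question can be asked for the tree edit distance.

\begin{thebibliography}{99}

\bibitem{Boj} M. Boja\'nczyk, Transducers with origin information, \emph{Proc. ICALP 2014}.

\bibitem{Brooks} R. Brooks, Some remarks on bounded cohomology, in \emph{Riemann Surfaces and Related Topics}, Ann. of Math. Stud. 97, 1981, 53--63.

\bibitem{CGG} P. C\'egielski, S. Grigorieff, I. Guessarian, Congruence preserving functions on free monoids, \emph{Algebra Universalis} 78 (2017).

\bibitem{CHPR} M. Couceiro, N. Hug, H. Prade, G. Richard, Analogy-preserving functions: a way to extend Boolean samples, \emph{Proc. IJCAI 2017}.

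\bibitem{CL} M. Couceiro, E. Lehtonen, Galois theory for analogical classifiers, arXiv:2205.04593, 2022.

\bibitem{CLMPR} M. Couceiro, E. Lehtonen, L. Miclet, H. Prade, G. Richard, When nominal analogical proportions do not fail, \emph{Proc. SUM 2020}.

\bibitem{CLCB} F. Cunha, Y. Lepage, M. Couceiro, Z. Bouraoui, Generalizing analogical inference from Boolean to continuous domains, \emph{Proc. AAAI 2026}; arXiv:2511.10416.

\bibitem{DDMP} S. Donoso, F. Durand, A. Maass, S. Petite, On automorphism groups of low complexity subshifts, \emph{Ergodic Theory Dynam. Systems} 36 (2016), 64--95.

\bibitem{FW} N. J. Fine, H. S. Wilf, Uniqueness theorems for periodic functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 109--114.

\bibitem{FK} K. Fujiwara, M. Kapovich, On quasihomomorphisms with noncommutative targets, \emph{Geom. Funct. Anal.} 26 (2016); arXiv:1312.7407.

\bibitem{Higman} G. Higman, Ordering by divisibility in abstract algebras, \emph{Proc. London Math. Soc.} (3) 2 (1952), 326--336.

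\bibitem{Hyers} D. H. Hyers, On the stability of the linear functional equation, \emph{Proc. Nat. Acad. Sci. USA} 27 (1941), 222--224.

\bibitem{Lepage98} Y. Lepage, Solving analogies on words: an algorithm, \emph{Proc. COLING-ACL 1998}.

\bibitem{LD} Y. Lepage, E. Denoual, Purest ever example-based machine translation: detailed presentation and assessment, \emph{Machine Translation} 19 (2005), 251--282.

\bibitem{Rolli} P. Rolli, Quasi-morphisms on free groups, arXiv:0911.4234, 2009.

\bibitem{SY} N. Stroppa, F. Yvon, An analogical learner for morphological analysis, \emph{Proc. CoNLL 2005}, 120--127.

\end{thebibliography}

\end{document}
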